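\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\leta}{\underline{\eta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pw}{\mathrm{pw}}

\title{The Limits of Menus in Optimization with Human Expertise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In optimization with human expertise \citep{sturt}, a decision maker who doubts that the optimal value of her problem is large selects a policy from a menu by comparing nominal curves. We ask how much the menu can cost her when her belief is a probability distribution that is unknown to whoever builds the menu. For maximization problems with nonnegative payoffs, under Sturt's compactness and convexity assumptions, we express the worst-case loss through the ratio $\kappa$ of the min-max value to the max-min value. The recommended pointwise optimal policies have worst-case loss factor exactly $1+\ln\kappa$, even if all of them are offered. Our main result is that the worst-case loss factor of the best menu of $k$ policies converges to $2-1/\kappa$ as $k$ grows. Better menus thus replace the logarithm by a constant, but no fixed menu size removes the loss. Menus of size $O(\log\kappa)$ achieve loss $O(\sqrt{\log\kappa})$, which is optimal among menus of polylogarithmic size. The lower bounds hold with budget uncertainty sets. For shortest path problems with such sets, no fixed menu size has a better worst-case loss than offering the robust path alone.
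\end{abstract}

\setlength{\parskip}{0.4em}

\section{Introduction}

Suppose that an analyst must prepare a short list of plans for a manager. The data determine only a set of possible demand models. The manager knows her market, and she doubts that any plan could earn much more than the current one. If pressed, she might say that the best achievable revenue is probably below \$25 per customer and almost surely below \$35. The analyst does not know these odds, so he reports, for every plan on the list, what it guarantees under every possible cap on the best achievable revenue. The manager then weighs the caps and chooses. \emph{If the list is long enough and well chosen, must it contain a plan that is nearly the best one for her?}

This procedure was proposed by \citet{sturt}. He calls the guarantees of a policy, viewed as a function of the cap, its \emph{nominal curve}. He proves under a convexity assumption that a cap can raise the best guarantee from the max-min value all the way to the min-max value, and he names the difference the \emph{value of human expertise}. To deliver this value without eliciting a belief, he recommends a menu of \emph{pointwise optimal} policies, each of which is best for some cap.

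Such a menu serves a decision maker who is certain of a cap. The framework is meant, however, for one who thinks only that a large optimal value is unlikely. She cares about several points of a nominal curve at once, and her best policy need not be best at any of them. We determine how much the recommended menu can lose for her and how far any other menu can improve on it.

\subsection{Contributions}

\paragraph{Model.}
We represent a belief by a probability distribution over caps, and we score a policy by the average of its nominal curve. This score is the policy's worst-case expected payoff given the belief (Proposition~\ref{prop:meaning}). The \emph{loss} of a menu is the largest factor, over all beliefs, by which the best policy outscores the best policy on the menu.

\paragraph{Theory.}
Consider maximization problems that satisfy Sturt's assumptions, have nonnegative payoffs, and have a min-max value equal to $\kappa>1$ times a positive max-min value. We obtain the following worst-case losses.
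\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Menu & Worst-case loss & \\
\hline
Best $k$ pointwise optimal policies & $1+k(\kappa^{1/k}-1)$ & Theorem~\ref{thm:pw}\\
All pointwise optimal policies & $1+\ln\kappa$ & Theorem~\ref{thm:pw}\\
Best $\lfloor(\ln\kappa)^a\rfloor$ policies, $a>1$ fixed, $\kappa\to\infty$ & $\Theta(\sqrt{\ln\kappa})$ & Theorem~\ref{thm:size}\\
Best $k$ policies, $k\to\infty$ & $2-1/\kappa$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{center}
The last row is our main result. Its lower bound holds for every $k$ and uses beliefs with only two possible caps. Its upper bound holds for infinite policy sets and in every dimension. The idea is to regard each payoff level as a voter, who ranks policies by how large the cap can become before their guarantee falls below that level. Good menus are then committees in the resulting election. The same idea determines the loss for all sizes $66\lceil\log_2\kappa\rceil\le k\le\kappa$, up to a factor $O(\sqrt{\log\log\kappa})$.

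\paragraph{Applications.}
All of these lower bounds arise in profit maximization with the budget uncertainty set of \citet{bs}. For cost minimization with that set, which is Sturt's shortest path application, menus fare worse. For every $k$ there is an instance in which each menu of $k$ paths gives some decision maker nothing beyond the robust value, although an omitted path would give her almost the entire value of human expertise (Theorem~\ref{thm:paths}).

The instances in our lower bounds depend on $k$ and can be large. The improved menus are shown to exist, and we do not give efficient algorithms for finding them.

\subsection{Related Literature}

\paragraph{Robust optimization.}
\citet[\S2.3]{sturt} notes that a single policy need not be optimal for all caps, and his \S6.2 offers two further ways to generate menus. He does not bound the loss of any of these menus, and we know of no later bound. The lower bounds in Theorems~\ref{thm:main}--\ref{thm:paths} apply however a menu is generated. Averaging worst cases over nested sets, as our score does, is a standard device in distributionally robust optimization; see \citet{xm}.

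\paragraph{Portfolios of solutions.}
A small set of solutions that approximates each objective in a class is called a portfolio, a notion related to the approximate Pareto sets of \citet{py}. The closest work is that of \citet{gms1}, who build on \citet{cs}. They show that a portfolio that is optimal for all top-$k$ norms can be poor for nonnegative combinations of those norms, and they bound the size needed for such combinations in terms of the dimension. Theorem~\ref{thm:pw} is an exact result of the same kind for nominal curves. \citet{gms2} treat nonnegative combinations of finitely many general objectives. The general bounds in these papers give ratio $1+\eps$ with a size that grows with the number of base objectives. Here there is one objective for each cap. We show that sizes depending only on $\kappa$ and the target ratio achieve every ratio above $2-1/\kappa$ and none below it.

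\paragraph{Pricing.}
The ratio $1+\ln\kappa$ is familiar from selling to customers whose values are known only to lie in a range \citep{bq,em}. The proof of Theorem~\ref{thm:pw} adapts the equal-revenue argument from that literature.

\paragraph{Geometry and social choice.}
We use two theorems as black boxes: the box cover theorem of \citet{bl}, with the bound of \citet{pg}, and the stable committee theorem of \citet{jmw}. Stable committees were used to obtain square-root bounds on the distortion of voting rules by \citet{ekps}. Our use of polynomials to build families with small overlaps follows \citet{ks}.

\section{Menus for Uncertain Beliefs}

\subsection{Problem Setting}\label{sec:setting}

A decision maker chooses a policy $x\in\X$, without randomizing, and receives $f(x,\theta)$ for an unknown $\theta\in\U$. An \emph{instance} is a triple $(\X,\U,f)$ that satisfies the following assumptions. The first two are Sturt's.

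\begin{assumption}\label{ass:compact}
The sets $\X$ and $\U$ are nonempty and compact. The function $f$ is bounded, upper semicontinuous in $x$, and lower semicontinuous in $\theta$.
\end{assumption}
\begin{assumption}
The set $\U$ and all the functions $f(x,\cdot)$ are convex.
\end{assumption}
\begin{assumption}
We have $f\ge0$, and the robust value $R=\max_{x}\min_{\theta}f(x,\theta)$ is positive.
\end{assumption}

Write $h(\theta)=\max_x f(x,\theta)$ for the optimal value of the nominal problem and $\leta=\min_\theta h(\theta)$ for the min-max value. For a cap $\eta\ge\leta$, put
\[
\U_\eta=\{\theta\in\U:h(\theta)\le\eta\},\qquad
v_x(\eta)=\min_{\theta\in\U_\eta}f(x,\theta),\qquad
V(\eta)=\max_{x\in\X}v_x(\eta).
\]
The function $v_x$ is the nominal curve of $x$. A policy is pointwise optimal if $v_x(\eta)=V(\eta)$ for some $\eta$. By Propositions~1 and~3 and Theorem~1 of \citet{sturt}, every $v_x$ is convex and nonincreasing, and
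\[
0\le v_x(\eta)\le V(\eta)\le V(\leta)=\leta .
\]
The value of human expertise is $\Delta=\leta-R$. We measure it by the ratio
\[
\kappa=\leta/R=1+\Delta/R,
\]
and we assume $\kappa>1$. In the proofs of \S\S\ref{sec:main}--\ref{sec:size} we scale $f$ so that $\leta=1$, and we write $\beta=1/\kappa=R$.

\subsection{Evaluating a Policy under a Belief}

A \emph{belief} is a finitely supported probability distribution $\pi$ on $[\leta,\infty)$. It asserts, for every $\eta$, that the optimal value of the nominal problem exceeds $\eta$ with probability at most $\pi((\eta,\infty))$. The \emph{score} of a policy is
\[
J_\pi(x)=\int v_x\,d\pi .
\]

\begin{proposition}\label{prop:meaning}
The score $J_\pi(x)$ is the minimum of $\mathbb{E}f(x,\Theta)$ over all finitely supported random parameters $\Theta\in\U$ that satisfy $\mathbb{P}(h(\Theta)>\eta)\le\pi((\eta,\infty))$ for all $\eta$.
\end{proposition}
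\begin{proof}
For any such $\Theta$ we have $\mathbb{E}f(x,\Theta)\ge\mathbb{E}v_x(h(\Theta))\ge J_\pi(x)$, because $v_x$ is nonincreasing. Equality holds if we draw $\eta$ from $\pi$ and let $\Theta$ minimize $f(x,\cdot)$ over $\U_\eta$.
\end{proof}

\subsection{The Loss of a Menu}

The loss of a nonempty menu $\M\subseteq\X$ is
\[
\operatorname{loss}(\M)=\sup_\pi\ \frac{\max_{x\in\X}J_\pi(x)}{\sup_{y\in\M}J_\pi(y)}\in[1,\infty].
\]
Let $\rho_k(\kappa)$ be the supremum, over instances with ratio $\kappa$, of $\inf_{|\M|\le k}\operatorname{loss}(\M)$. The analyst thus knows the whole instance and has unlimited computing power. He lacks only the belief. Define $\rho^{\pw}_k(\kappa)$ in the same way, with menus restricted to pointwise optimal policies.

A menu consisting of a robust optimal policy has loss at most $\kappa$, so $1\le\rho_k(\kappa)\le\rho_k^{\pw}(\kappa)\le\kappa$. We address two questions.

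\begin{question}\label{q1}
How small can the loss be made by enlarging the menu, and do pointwise optimal policies suffice?
\end{question}
\begin{question}\label{q2}
How many policies are needed for a given loss?
\end{question}

\section{The Loss of Menus and the Minimax Gap}\label{sec:main}

This section answers Question~\ref{q1}. We describe our instances in \S\ref{sec:realize}, analyze pointwise optimal menus in \S\ref{sec:pw}, and prove the main result in \S\ref{sec:mainresult}.

\subsection{Prescribing Nominal Curves}\label{sec:realize}

In a \emph{budgeted instance}, policies are subsets of a finite set $E$ of items, and
\[
f(x,z)=\sum_{e\in x}(\hat c_e-d_ez_e),\qquad
\U=\Big\{z\in[0,1]^E:\sum_{e\in E}z_e\le\Gamma\Big\},
\]
where $0\le d_e\le\hat c_e$ and $\Gamma$ is a positive integer. Nominal curves are convex, but convexity says almost nothing about their values at caps whose distances from $\leta$ are of different orders of magnitude. The next lemma, proved in Appendix~\ref{app:realize}, makes this precise.

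\begin{lemma}\label{lem:realize}
Let $\beta,\eps\in(0,1)$, and let $1\ge a_{i1}\ge\dots\ge a_{in}\ge0$ for $i=1,\dots,N$. There are caps $1<\eta_1<\dots<\eta_n$ and a budgeted instance with $\leta=1$ and $R=\beta$ whose policies are:
\begin{enumerate}
\item[(a)] policies $1,\dots,N$, with $(1-\eps)a_{ij}\le v_i(\eta_j)\le a_{ij}$ for all $i,j$;
\item[(b)] a safe policy, whose nominal curve is the constant $\beta$;
\item[(c)] auxiliary policies, whose nominal curves vanish at every $\eta_j$.
\end{enumerate}
Keeping these properties, one may add a policy $\star$ that is not pointwise optimal and satisfies $v_\star(\eta_j)=(1-\eps)V(\eta_j)$ for all $j$.
\end{lemma}

\subsection{Pointwise Optimal Menus}\label{sec:pw}

\begin{theorem}\label{thm:pw}
For all $\kappa>1$ and $k\ge1$,
\[
\rho^{\pw}_k(\kappa)=1+k(\kappa^{1/k}-1).
\]
Over instances with ratio $\kappa$, the supremum of the loss of the menu of all pointwise optimal policies is $1+\ln\kappa$.
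\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $\ell_j=\beta\kappa^{j/k}$ for $0\le j\le k$. All nominal curves are constant for $\eta\ge\sup f$. The function $V$ is convex, hence continuous on $(1,\infty)$, and $V(1)=1$. For each $j<k$ there is therefore a largest $\tau_j\in[1,\sup f]$ with $V(\tau_j)\ge\ell_j$. Choose $x_j$ with $v_{x_j}(\tau_j)=V(\tau_j)$. Then
\begin{equation}\label{eq:champion}
v_{x_j}(\eta)\ge\ell_j\quad\text{whenever}\quad V(\eta)\ge\ell_j .
\end{equation}
Fix $\pi$ and let $m=\max_{j<k}J_\pi(x_j)$. By \eqref{eq:champion}, $m\ge\ell_j\pi(V\ge\ell_j)$ for all $j<k$. In particular $m\ge\ell_0$, since $V\ge\beta$ everywhere. Every policy $x$ now satisfies
\[
J_\pi(x)\le\int V\,d\pi\le\ell_0+\sum_{j=0}^{k-1}(\ell_{j+1}-\ell_j)\,\pi(V\ge\ell_j)\le m\big(1+k(\kappa^{1/k}-1)\big).
\]
Letting $k\to\infty$ gives the bound $1+\ln\kappa$ for the full menu.

\emph{Lower bounds.} Fix $n\ge2$ and put $\alpha_i=\kappa^{-i/n}$ for $0\le i\le n$. Apply Lemma~\ref{lem:realize}, including the policy $\star$, to
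\[
a_{ij}=\alpha_i\ind[j\le i]\qquad(1\le i\le n-1,\ 1\le j\le n).
\]
Give the safe policy the index $n$, noting that $\alpha_n=\beta$. Then $v_\star(\eta_j)\ge(1-\eps)^2\alpha_j$ for all $j$.

A pointwise optimal menu omits $\star$. If it also omits the safe policy, the point mass at $\eta_n$ shows that its loss is infinite. Otherwise, let $i_1<\dots<i_q=n$ be its nonauxiliary members. Put $i_0=0$, $P_0=0$, and $P_p=\beta/\alpha_{i_p}$ for $1\le p\le q$, so that $P_q=1$. Let $\pi$ give mass $P_p-P_{p-1}$ to the cap $\eta_{i_{p-1}+1}$ for each $p$.

The curve of policy $i_p$ vanishes at all but the first $p$ atoms of $\pi$. Its score is thus at most $\alpha_{i_p}P_p=\beta$. On the other hand, with $r_p=\alpha_{i_{p-1}}/\alpha_{i_p}$,
\[
J_\pi(\star)\ge(1-\eps)^2\kappa^{-1/n}\sum_{p=1}^q(P_p-P_{p-1})\alpha_{i_{p-1}}
=(1-\eps)^2\kappa^{-1/n}\beta\Big(1+\sum_{p=1}^q(r_p-1)\Big).
\]
The product of the $r_p$ is $\kappa$, so $\sum_p(r_p-1)\ge\ln\kappa$. If $q\le k$, we may append $k-q$ ones to the $r_p$, and the arithmetic--geometric mean inequality gives $\sum_p(r_p-1)\ge k(\kappa^{1/k}-1)$. Let $\eps\to0$ and $n\to\infty$.
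\end{proof}

By \eqref{eq:champion}, the same $k$ policies lose at most a factor $\kappa^{1/k}$ for beliefs with a single atom, and this factor tends to one. The loss that persists in Theorem~\ref{thm:pw} is therefore caused by uncertainty about the cap.

\subsection{Main Result}\label{sec:mainresult}

The instances in the last proof could be repaired by adding the single policy $\star$ to the menu. One might hope that a bounded number of well-chosen policies always makes the loss small. The following theorem shows exactly how far this is true. In it, $B(n)$ is the box cover number of Appendix~\ref{app:vote}, a finite quantity that depends only on $n$.

\begin{theorem}\label{thm:main}
Let $\kappa>1$.
\begin{enumerate}
\item[(a)] For every $k\ge1$ we have $\rho_k(\kappa)\ge2-1/\kappa$, even if only budgeted instances and beliefs with two atoms are allowed.
\item[(b)] For every $n\ge1$ and $k>B(n)$ we have $\rho_k(\kappa)\le2-1/\kappa+\kappa/n$.
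\end{enumerate}
Consequently, $\displaystyle\lim_{k\to\infty}\rho_k(\kappa)=2-\frac1\kappa$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $n=2k+2$. For $1\le i\le k+1$, apply Lemma~\ref{lem:realize}, without $\star$, to
\[
a_{ij}=\begin{cases}
1,& j\le i,\\
\beta,& i<j\le n+1-i,\\
0,& j>n+1-i.
\end{cases}
\]
A menu of at most $k$ policies omits some $i\in\{1,\dots,k+1\}$. Let $\pi$ give mass $\beta$ to $\eta_i$ and mass $1-\beta$ to $\eta_{n+1-i}$. Then
\[
J_\pi(i)\ge(1-\eps)\big(\beta+(1-\beta)\beta\big)=(1-\eps)\beta(2-\beta).
\]
Every other policy scores at most $\beta$. If $i'<i$, the curve of $i'$ is at most $\beta$ at both atoms. If $i'>i$, it is at most one at the first atom and is zero at the second. The safe policy scores $\beta$, and auxiliary policies score zero. The loss is thus at least $(1-\eps)(2-\beta)$, and $\eps$ is arbitrary.
\end{proof}

\begin{example}
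For $k=2$ and $\kappa=2$, the three sequences are
\[
(1,\tfrac12,\tfrac12,\tfrac12,\tfrac12,\tfrac12),\qquad
(1,1,\tfrac12,\tfrac12,\tfrac12,0),\qquad
(1,1,1,\tfrac12,0,0).
\]
Consider the beliefs that are uniform on the positions $\{1,6\}$, $\{2,5\}$, and $\{3,4\}$. As $\eps\to0$, each belief gives score $3/4$ to one of these policies and gives the robust value $1/2$ to the other two. \qed
\end{example}

For the upper bound, we let payoff levels rank the policies. For $\ell\in(0,1]$, define
\[
E_\ell(x)=\{\eta\ge1:v_x(\eta)\ge\ell\},\qquad
y\succeq_\ell x\iff E_\ell(y)\supseteq E_\ell(x).
\]
Each $E_\ell(x)$ is an initial segment of $[1,\infty)$, so $\succeq_\ell$ is a total preorder on $\X$. Appendix~\ref{app:vote} derives the next lemma from the theorems of \citet{bl} and \citet{jmw} by compactness.

\begin{lemma}\label{lem:vote}
Fix an instance and levels $\ell_1,\dots,\ell_n$, with repetitions allowed.
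\begin{enumerate}
\item[(a)] There is a set $\M$ of at most $B(n)$ policies with the following property. For each $x\in\X$ there are $y,y'\in\M$ such that, for every $i$, either $y\succeq_{\ell_i}x$ or $y'\succeq_{\ell_i}x$.
\item[(b)] For each integer $K\ge1$ there is a set $\M$ of at most $K$ policies with the following property. For each $x\in\X$, all but at most $32n/K$ indices $i$ have some $y\in\M$ with $y\succeq_{\ell_i}x$.
\end{enumerate}
\end{lemma}

Part (a) says that every nominal curve lies approximately below the maximum of two curves from the menu. This already suggests a factor of two. The sharp constant comes from the fact that two decreasing curves are positively correlated under every belief.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\M$ consist of a robust optimal policy and the set given by Lemma~\ref{lem:vote}(a) for the levels $1/n,2/n,\dots,1$. Fix a belief $\pi$ and put $m=\max_{y\in\M}J_\pi(y)$, so that $\beta\le m\le1$.

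Fix $x\in\X$ and take $y,y'$ as in the lemma. Rounding $v_x(\eta)$ down to a multiple of $1/n$ shows that $\max\{v_y(\eta),v_{y'}(\eta)\}\ge v_x(\eta)-1/n$ for all $\eta$. Since nominal curves take values in $[0,1]$,
\begin{equation}\label{eq:product}
(1-v_y)(1-v_{y'})\le1-\max\{v_y,v_{y'}\}\le1-v_x+\frac1n .
\end{equation}
The functions $\phi=1-v_y$ and $\psi=1-v_{y'}$ are nondecreasing. Integrating $(\phi(\eta)-\phi(\eta'))(\psi(\eta)-\psi(\eta'))\ge0$ against $\pi\times\pi$ gives Chebyshev's inequality $\int\phi\,d\pi\int\psi\,d\pi\le\int\phi\psi\,d\pi$. Together with \eqref{eq:product}, it yields
\[
(1-m)^2\le\big(1-J_\pi(y)\big)\big(1-J_\pi(y')\big)\le1-J_\pi(x)+\frac1n .
\]
Hence
\begin{equation}\label{eq:quadratic}
J_\pi(x)\le2m-m^2+\frac1n .
\end{equation}
Dividing by $m$ and using $m\ge1/\kappa$ gives $J_\pi(x)/m\le2-1/\kappa+\kappa/n$.
\end{proof}

The lower bound matters even when the minimax gap is modest. In the proof of part (a), the menu offers the decision maker no more than $R$, while the omitted policy offers nearly $R+\Delta/\kappa$. The assortment example of \citet[\S4]{sturt} has $\kappa=23.875/21$. For every $k$ there is an instance with that same ratio in which each menu of size $k$ withholds about $88\%$ of $\Delta$ from some decision maker.

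The theorem also has an additive form that does not involve $\kappa$. By \eqref{eq:quadratic}, a menu of $B(n)+1$ policies comes within $(1/4+1/n)\leta$ of the best score for every belief. The construction in part (a) with $\kappa=2$ shows that no fixed size achieves a constant below $1/4$.

\section{Trading Menu Size against Loss}\label{sec:size}

The number $B(n)$ is doubly exponential in $n$. We now turn to Question~\ref{q2} and show that much smaller menus already improve on the set of all pointwise optimal policies when $\kappa$ is large. Throughout this section, $\kappa\ge2$ and $L=\lceil\log_2\kappa\rceil$.

\begin{theorem}\label{thm:size}
There are absolute constants $c,C>0$ for which the following hold, where $\lambda=\ln\kappa/\ln k$.
\begin{enumerate}
\item[(a)] If $k\ge2$, then $\rho_k(\kappa)\ge c\sqrt\lambda$.
\item[(b)] If $66L\le k\le\kappa$, then $\rho_k(\kappa)\le C\sqrt{\lambda\ln(2\lambda)}$.
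\end{enumerate}
Moreover, for every fixed $a>1$, we have $\rho_k(\kappa)=\Theta(\sqrt{\ln\kappa})$ as $\kappa\to\infty$, uniformly over $66L\le k\le(\ln\kappa)^a$. The lower bounds hold for budgeted instances.
\end{theorem}

In particular, a size of $\kappa^{\Theta(1)}$ is necessary and sufficient for the loss to stay bounded as $\kappa\to\infty$.

\subsection{Menus from Stable Committees}

A single committee handles most payoff levels of any given policy. A belief may, however, concentrate its weight on the remaining levels. We therefore add a committee of constant size for every short list of levels.

\begin{proposition}\label{prop:upper}
If $1\le s\le L$ is an integer and $k\ge66\binom{L+s-1}{s}$, then $\rho_k(\kappa)=O(\sqrt{L/s})$, with an absolute implied constant.
\end{proposition}

\begin{proof}
Let $K=\lceil\sqrt{L/s}\rceil$. The menu $\M$ consists of:
\begin{itemize}
\item a robust optimal policy;
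\item the set $\M_0$ of at most $K$ policies given by Lemma~\ref{lem:vote}(b) for the levels $2^{-1},\dots,2^{-L}$;
\item for every multiset $A$ of $s$ elements of $\{1,\dots,L\}$, the set $\M_A$ of at most $64$ policies given by Lemma~\ref{lem:vote}(b) for the levels $(2^{-j})_{j\in A}$.
\end{itemize}
The number of multisets is $\binom{L+s-1}{s}\ge L\ge K$, so $|\M|\le k$.

Fix $\pi$ and $x$. Put $m=\max_{y\in\M}J_\pi(y)\ge\beta\ge2^{-L}$ and $\omega_j=2^{-j}\pi(E_{2^{-j}}(x))$. Every $v\in[0,1]$ satisfies
\begin{equation}\label{eq:dyadic}
v-2^{-L}\le\sum_{j=1}^L2^{-j}\ind[v\ge2^{-j}]\le2v .
\end{equation}
The left inequality gives $J_\pi(x)\le m+\sum_j\omega_j$. Say that $y$ \emph{covers} $j$ if $y\succeq_{2^{-j}}x$. The right inequality gives, for every $y\in\M$,
\begin{equation}\label{eq:cover}
\sum_{j\text{ covered by }y}\omega_j\le\sum_{j=1}^L2^{-j}\pi(E_{2^{-j}}(y))\le2J_\pi(y)\le2m .
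\end{equation}
Let $S$ be the set of indices covered by no member of $\M_0$. Then $|S|\le32L/K\le32Ks$, and \eqref{eq:cover} shows that $\sum_{j\notin S}\omega_j\le2Km$.

To bound the weight of $S$, put $u=257m/s$. We claim that $\sum_j\lfloor\omega_j/u\rfloor<s$. If not, there is a multiset $A$ of size $s$ in which each $j$ occurs at most $\omega_j/u$ times. Counting with multiplicity, the members of $\M_A$ together cover at least $s/2$ elements of $A$, so one member covers at least $s/128$. The indices covered by this member have total weight at least $us/128>2m$, contrary to \eqref{eq:cover}.

The claim gives $\sum_{j\in S}\omega_j\le u(s+|S|)\le257(1+32K)m$. Altogether,
\[
J_\pi(x)\le\big(1+2K+257(1+32K)\big)m=O(\sqrt{L/s})\,m. \qedhere
\]
\end{proof}

\subsection{Lower Bounds from Codes}

For words $w,w'\in\{0,\dots,q-1\}^T$, define the overlap
\[
\operatorname{ov}(w,w')=\sum_{u=1}^T2^{-((w'_u-w_u)\bmod q)},
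\]
with residues taken in $\{0,\dots,q-1\}$.

\begin{lemma}\label{lem:code}
Let $2qT\le\log_2\kappa$ and $\Lambda\ge1$. Suppose that the words $w^1,\dots,w^{k+1}$ satisfy $\operatorname{ov}(w^i,w^{i'})\le\Lambda$ for all $i\ne i'$. Then $\rho_k(\kappa)\ge T/\Lambda$, even for budgeted instances.
\end{lemma}

\begin{proof}
Let $n=2qT$. Assign to word $i$ the positions $p_{iu}=2q(u-1)+w^i_u+1$ for $1\le u\le T$. These are distinct and smaller than $n$. Apply Lemma~\ref{lem:realize}, without $\star$, to
\[
a_{ij}=\max\{2^{-p_{iu}}:\ 1\le u\le T,\ p_{iu}\ge j\},\qquad\max\emptyset=0 .
\]
A menu of at most $k$ policies omits some $i$. Let $\pi$ give mass $\beta2^{p_{iu}}$ to the cap with index $p_{iu}$, for each $u$. These masses sum to less than $\beta2^n\le1$. Put the remaining mass on $\eta_n$, where the curves of policies $1,\dots,k+1$ all vanish. Then $J_\pi(i)\ge(1-\eps)\beta T$.

Let $i'\ne i$. If $w^{i'}_u\ge w^i_u$, the first position of $i'$ at or after $p_{iu}$ lies at distance $w^{i'}_u-w^i_u$ from it. Otherwise, that position lies at distance more than $q$ or does not exist. It follows that $J_\pi(i')\le\beta\operatorname{ov}(w^i,w^{i'})\le\beta\Lambda$. The safe and auxiliary policies score at most $\beta\le\beta\Lambda$. Let $\eps\to0$.
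\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For (a), put $s=\lceil\ln(k+1)\rceil$ and $q=\lfloor\sqrt{\log_2\kappa/(2s)}\rfloor$. If $q\ge1$, draw $k+1$ independent uniform words of length $T=qs$. The overlap of a given ordered pair is a sum of independent random variables in $[0,1]$, and its mean is at most $2T/q=2s$. Since $e^y\le1+(e-1)y$ on $[0,1]$, Markov's inequality gives
\[
\mathbb{P}(\operatorname{ov}>6s)\le e^{2(e-1)s-6s}<e^{-2s}\le(k+1)^{-2}.
\]
Some choice of words therefore has all overlaps at most $6s$, and Lemma~\ref{lem:code} gives $\rho_k(\kappa)\ge q/6$. For every value of $q$, including zero, we obtain $\rho_k(\kappa)\ge\max\{1,q/6\}\ge(q+1)/7$. As $s\le3\ln k$, this proves (a).

For (b), put $\sigma=\ln k/(20\ln(2\lambda))$ and $s=\max\{1,\lfloor\sigma\rfloor\}$. Since $\lambda\ge1$, we have $\sigma/2\le s\le L$. Since $L\le3\lambda\ln k$,
\[
L/s\le120\,\lambda\ln(2\lambda).
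\]
It remains to check the size condition of Proposition~\ref{prop:upper}. For $s=1$ it is the hypothesis $k\ge66L$. For $s\ge2$ we have $s\le\sigma$, and
\[
66\binom{L+s-1}{s}\le\Big(\frac{18eL}{s}\Big)^s\le\big(2^{13}(2\lambda)^2\big)^s\le(2\lambda)^{15\sigma}\le k .
\]

In the last statement, the upper bound is Proposition~\ref{prop:upper} with $s=1$. For the lower bound, let $\kappa$ be large. By Bertrand's postulate there is a prime $q$ with $\frac18\log_2\kappa\le q^2\le\frac12\log_2\kappa$. Put $T=q$ and $D=\lceil3a\rceil+1$. Take as words the value tables of the polynomials over $\mathbb{F}_q$ of degree at most $D$ with zero constant term. There are $q^D>k$ such polynomials. The difference of two of them is a nonconstant polynomial, so it takes each value at most $D$ times. Every overlap is thus at most $D\sum_{r\ge0}2^{-r}=2D$. Lemma~\ref{lem:code} gives $\rho_k(\kappa)\ge q/(2D)=\Omega(\sqrt{\ln\kappa})$.
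\end{proof}

\section{Shortest Paths with Budget Uncertainty Sets}\label{sec:paths}

Theorem~\ref{thm:main}(b) relies on payoffs being nonnegative, which limits the damage done by a wrong cap. Costs have no corresponding limit. Consider the shortest path model of \citet[\S5]{sturt}. Arc $e$ costs $\hat c_e+d_ez_e$, where $\hat c_e\ge0$, $d_e>0$, $z\in[0,1]^E$, and $\sum_ez_e\le\Gamma$. The decision maker now doubts that the shortest path is cheap.

Let $w_I(\eta)$ be the largest cost of path $I$ over those $z$ for which every path costs at least $\eta$. This is defined for all $\eta$ up to the max-min value. A belief is a finitely supported distribution on such $\eta$, and the expected cost bound of $I$ is $\int w_I\,d\pi$. The choice $\eta=0$ imposes no restriction.

\begin{theorem}\label{thm:paths}
Let $k\ge1$ and $D\ge2$ be integers, and let $\eps\in(0,1)$. There is a shortest path instance with max-min value $1$ and robust value $D$ that has the following property. For every menu of at most $k$ paths there is a belief with two atoms, one of them $\eta=0$, under which every path on the menu has expected cost bound at least $D$ and some other path has expected cost bound at most $1+\eps$.
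\end{theorem}

\begin{proof}
Take an integer $Q\ge2D/\eps$. Put $T_0=1$, and for $1\le i\le k+1$ put
\[
T_i=Q^{2i+1}T_{i-1},\qquad A_i=DQ^{2i}.
\]
Let $\Gamma=T_{k+1}$. The graph consists of internally disjoint paths from the source to the sink. Path $i$ has $T_i$ arcs, each with $\hat c_e=1/T_i$ and $d_e=A_i/T_i$. There are also $D\Gamma$ auxiliary paths, each a single arc with $\hat c_e=0$ and $d_e=D$.

Raising all auxiliary paths to cost $\eta$ takes $\Gamma\eta$ units of budget, and the other paths always cost at least one. The max-min value is therefore one. For $\eta\in[0,1]$, the budget left over is $t=\Gamma(1-\eta)$, so
\[
w_i(\eta)=1+A_i\min\{t/T_i,1\}.
\]
An auxiliary path has worst-case cost $D$ whenever $t\ge1$. Taking $t=\Gamma$ shows that the robust value is $D$.

The menu omits some $i\in\{1,\dots,k+1\}$. Let the belief give mass $Q^{-2i-1}$ to $t=\Gamma$ and the rest to $t=T_{i-1}$. The expected cost bound of path $i$ is at most
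\[
1+A_i\frac{T_{i-1}}{T_i}+Q^{-2i-1}A_i=1+\frac{2D}{Q}\le1+\eps .
\]
If $i'<i$, path $i'$ has worst-case cost $1+A_{i'}>D$ at both atoms. If $i'>i$, its expected cost bound is at least $Q^{-2i-1}A_{i'}\ge DQ$. Auxiliary paths have worst-case cost $D$ at both atoms.
\end{proof}

In any instance with max-min value $1$ and robust value $D$, all expected cost bounds are at least $1$, and that of a robust optimal path is at most $D$. Offering this path alone therefore loses at most a factor $D$. By Theorem~\ref{thm:paths}, no fixed menu size has a better worst-case guarantee.

\section{Conclusion and Open Questions}

A menu lets an analyst avoid asking for the decision maker's belief. When that belief is probabilistic, this convenience has a cost that no fixed menu size removes. For nonnegative payoffs, the worst-case factor is $1+\ln\kappa$ with pointwise optimal policies and tends to $2-1/\kappa$ with the best policies. For shortest paths, almost the whole value of human expertise can be lost. To do better, the analyst must learn something about the belief, use more of the structure of the problem, or let the menu grow with the instance.

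Three questions remain. First, Theorem~\ref{thm:size} leaves a gap of order $\sqrt{\ln(2\lambda)}$ between polylogarithmic and polynomial menu sizes. Second, we do not know how fast $\rho_k(\kappa)$ approaches its limit, and our doubly exponential size bound may be far from the truth. Third, we have not determined whether the lower bounds hold in assortment optimization when the uncertainty set consists of all random utility models that fit past sales.

\appendix

\section{Review of Box Covers and Stable Committees}\label{app:vote}

\begin{fact}[\citealp{bl}]\label{fact:box}
For every $n$ there is a finite number $B(n)$ such that every finite set $P\subset\mathbb{R}^n$ has a subset $P'$ of at most $B(n)$ points with the following property. For each $p\in P$ there are $y,y'\in P'$ with $\min\{y_i,y'_i\}\le p_i\le\max\{y_i,y'_i\}$ for all $i$.
\end{fact}

\citet[Theorem~2]{pg} show that one can take $B(n)=O(2^{2^{n-1}}n\log n)$.

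\begin{fact}[\citealp{jmw}, Theorem~1, for rankings and unit weights]\label{fact:stable}
Suppose that $n$ voters each rank a finite set of candidates, and let $K\ge1$ be an integer. There is a committee of at most $K$ candidates such that, for every candidate $x$, fewer than $32n/K$ voters rank $x$ strictly above all members of the committee.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
First restrict attention to a finite nonempty set $F\subseteq\X$. Refine each $\succeq_{\ell_i}$ to a strict ranking of $F$. Map each policy to its vector of $n$ ranks, with larger ranks being better. Fact~\ref{fact:box} gives a set that satisfies (a) for all $x\in F$. Fact~\ref{fact:stable} gives a set that satisfies (b) for all $x\in F$.

Now let $r=B(n)$ in case (a) and $r=K$ in case (b). For $x\in\X$, let $C_x\subseteq\X^r$ be the set of tuples whose entries form a menu that meets the requirement for $x$. For each $\eta$, the map $y\mapsto v_y(\eta)$ is an infimum of upper semicontinuous functions, by Assumption~\ref{ass:compact}. Hence
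\[
\{y:y\succeq_\ell x\}=\bigcap_{\eta\in E_\ell(x)}\{y:v_y(\eta)\ge\ell\}
\]
is closed. The set $C_x$ is a finite union of finite intersections of such conditions on the coordinates, so it is closed too. By the first paragraph, and after padding menus to $r$ entries, any finitely many of the sets $C_x$ have a common point. Since $\X^r$ is compact, all of them have a common point.
\end{proof}

\section{Proof of Lemma~\ref{lem:realize}}\label{app:realize}

Choose an integer $Q\ge1/(\eps\beta)$, so that $Q\ge2$, and let $\Gamma=Q^{n+1}$. Call $g:[0,\Gamma]\to[0,1]$ \emph{admissible} if it is convex, nonincreasing, and linear between consecutive integers.

\paragraph{Policies with given curves.}
Represent an admissible $g$ by a policy with $\Gamma+1$ items of its own. For $1\le r\le\Gamma$, item $r$ has $\hat c=d=g(r-1)-g(r)$. The last item has $\hat c=g(\Gamma)$ and $d=0$. The payoff of this policy is always at most $g(0)\le1$. By convexity the deviations are nonincreasing in $r$, so an adversary with budget $t\in[0,\Gamma]$ does best by spending it on the items in order. The resulting payoff is $g(t)$.

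Given finitely many such policies, add $\Gamma$ auxiliary policies. Each has two items of its own, with $\hat c=d=1$. The average payoff of the auxiliary policies is always at least one, so $h\ge1$. For $\eta\in[1,2]$, a vector $z\in\U$ lies in $\U_\eta$ exactly when it spends at least $2-\eta$ on every auxiliary policy. This leaves the budget
\[
t=\Gamma-\Gamma(2-\eta)=\Gamma(\eta-1).
\]
Thus $\leta=1$ and $\U_2=\U$. For $\eta\in[1,2]$, the policy representing $g$ has nominal curve $g(t)$. An auxiliary policy has nominal curve $\max\{\eta-t,0\}$, which vanishes when $t\ge2$.

\paragraph{Choice of curves.}
Put $a_{i,n+1}=0$. Let the safe policy represent the constant $\beta$, and let policy $i$ represent the admissible function
\[
g_i(t)=\sum_{r=1}^n(a_{ir}-a_{i,r+1})\max\{1-t/Q^{r+1},\,0\}.
\]
Since $g_i(\Gamma)=0$, the robust value is $\beta$. Let $\eta_j=1+Q^j/\Gamma$, which corresponds to $t=Q^j\ge2$. At this point the maxima in the definition of $g_i$ are zero for $r<j$ and lie in $[1-1/Q,1]$ for $r\ge j$. Hence $(1-\eps)a_{ij}\le g_i(Q^j)\le a_{ij}$. This proves (a)--(c).

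\paragraph{The policy $\star$.}
Let $G=\max\{\beta,g_1,\dots,g_N\}$, and let $\tilde G$ be its linear interpolation at the integers. The function $(1-\eps)\tilde G$ is admissible, and we let $\star$ represent it. The robust value remains $\beta$. Since $G$ is $Q^{-2}$-Lipschitz and $G\ge\beta$, we have $\tilde G\le G+Q^{-2}\le(1+\eps)G$. Therefore $(1-\eps)\tilde G<G$ on all of $[0,\Gamma]$, and $\star$ is not pointwise optimal. Finally, $Q^j$ is an integer and $V(\eta_j)=G(Q^j)$, so $v_\star(\eta_j)=(1-\eps)V(\eta_j)$. \qed

\end{document}
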